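# A Short Convergence Proof for Robust Optimization with Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

DiffOracle (Kong et al., 2025) plans robust patrols by running the double oracle method on payoffs estimated by twisted Sequential Monte Carlo (SMC). Its main guarantee has two parts. With finitely many samples per iteration, all limit points are almost surely $\epsilon$-equilibria, and the stopping rule returns a $4\epsilon$-equilibrium with prescribed probability. We derive both parts from two inequalities. The first is a telescoping bound on the total squared sampling error. The second bounds the duality gap by the distance from the newest pair of best responses to the nearest earlier pair. No convergence theorem for double oracle is invoked, and the required sampling estimate is proved in full. The argument also shows that the limit points are exact equilibria.

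## 1 Introduction

A ranger who plans patrols from a learned model of poaching must allow for errors in that model. Kong et al. (2025) do so through a zero-sum game in which nature picks any distribution in a KL ball around a diffusion model. Their algorithm, DiffOracle, solves this game from sampled payoffs, and their main result (Theorem 5.2) states that it converges.

The published proof is indirect. It bounds each entry of each payoff matrix, extracts a random cutoff iteration, and restarts the argument of Adam et al. (2021) from there. Error terms are then carried through nested subsequences and the closure of the set of generated strategies. Termination is deduced from the resulting limits.

In this work, we reverse the order. We show directly that the duality gap tends to zero along the whole run, and read every conclusion off that fact.

Our contributions are the following. (1) **Shorter Proof:** The theorem follows from inequalities (2) and (4) below. The cutoff, the restart, the closure argument and the nested subsequences all disappear. (2) **Stronger Conclusion:** Limit points are exact equilibria, and the exponent $\delta$ in the sample size may be zero. (3) **Complete Error Control:** The published proof applies a bound on payoff-matrix entries to strategies outside the matrix, and a fixed-iteration tail bound at the random stopping iteration. Inequality (2) covers all strategies and all iterations at once.

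## 2 Related Works

**Double Oracle and Cutting Planes** The double oracle method is due to McMahan et al. (2003). Adam et al. (2021) proved its convergence in continuous zero-sum games with exact payoffs, and Kroupa and Votroubek (2022) extended their subsequence argument to multiplayer games. Comparing a new iterate with a nearby earlier one is an older idea. We borrow it from the analysis of cutting-plane methods (Kelley, 1960; Mutapcic and Boyd, 2009).

**Error Bounds for SMC** Twisted SMC for diffusion models, and the conditions that keep its weights bounded, come from Wu et al. (2023). The induction in Appendix A.1 is the standard one for particle methods (Del Moral, 2004; Chopin and Papaspiliopoulos, 2020). Del Moral and Ledoux (2000) studied particle errors uniformly over function classes. For our smooth class, the classical proof of Morrey's inequality suffices (Evans, 2010).

The closest work is Kong et al. (2025), whose Appendix G contains the only earlier proof of the theorem that we know. The game, the algorithm and the theorem are theirs. Our contribution is the proof assembled from the tools above.

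## 3 Preliminaries on Diffusion Model

We treat a trained diffusion model, with its context fixed, as a Markov chain $z^T,\dots,z^0$ in $\mathbb R^K$. Let $\nu_t$ be the law of $z^t$, so that the learned distribution is $p_\theta=\nu_0$. Let $p_t(\cdot\mid y)$ be the law of $z^t$ given $z^{t+1}=y$. We add a constant dummy state $z^{T+1}$, so that initialization is an ordinary step. We write $\mu(\phi)=\int\phi\,d\mu$, and $\Delta(S)$ for the Borel probability measures on $S$ with the weak topology.

We use two textbook facts. If $S$ is compact and metrizable, so is $\Delta(S)$ (Billingsley, 1999). The map $\tau\mapsto D_{\rm KL}(\tau\|p_\theta)$ is convex and weakly lower semicontinuous (Dupuis and Ellis, 1997, Lemma 1.4.3).

## 4 Problem Formulation

The defender spreads a budget $B>0$ over $K$ targets. Nature chooses a distribution on the support $\mathcal Z$ of $p_\theta$. Their pure strategy spaces are

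$$\mathcal X=\Big\{x\in\mathbb R^K_{\ge0}:\sum_l x_l\le B\Big\},\qquad \mathcal T=\{\tau\in\Delta(\mathcal Z):D_{\rm KL}(\tau\|p_\theta)\le\rho\}.$$

Given a utility $u(x,z)\in[0,M]$, the defender receives $U(x,\tau)=\tau(u(x,\cdot))$. We extend $U$ to mixed strategies by integration, and identify points with point masses.

**Assumption 1.** The utility $u$ is twice differentiable, and concave in $x$.

**Assumption 2.** The set $\mathcal Z$ is compact.

These are the two assumptions of Kong et al. From Assumption 1 we need only that $u$ is continuous, is $C^1$ in $x$, and satisfies $|\partial u/\partial x_l|\le L$ on $\mathcal X\times\mathcal Z$ for some $L$. (If $u$ is continuous and differentiability is required in $x$ alone, $L$ still exists. Concavity near $\mathcal X$ places each partial derivative between two difference quotients with a fixed step.)

By Section 3, the spaces $\mathcal T$, $\Delta(\mathcal X)$ and $\Delta(\mathcal T)$ are compact and metrizable. The payoff $U(x,\tau)$ is continuous in $\tau$ and uniformly Lipschitz in $x$. It is therefore uniformly continuous on $\mathcal X\times\mathcal T$.

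**Definition 4.1.** A pair $(\pi,\sigma)\in\Delta(\mathcal X)\times\Delta(\mathcal T)$ is an *$\eta$-equilibrium* if

$$U(x,\sigma)-\eta\le U(\pi,\sigma)\le U(\pi,\tau)+\eta\qquad\text{for all }x\in\mathcal X,\ \tau\in\mathcal T.$$

It is *exact* if $\eta=0$. Its *duality gap* is $\operatorname{gap}(\pi,\sigma)=\max_xU(x,\sigma)-\min_\tau U(\pi,\tau)$.

The value $U(\pi,\sigma)$ lies between this minimum and this maximum. Hence the gap is nonnegative, and a pair with gap at most $\eta$ is an $\eta$-equilibrium.

## 5 Convergence of Robust Optimization with Diffusion Model

Section 5.1 recalls the algorithm. Section 5.2 describes the sampler and bounds its error. Section 5.3 states and proves the theorem.

### 5.1 Double Oracle Flow

**Algorithm 1 (DiffOracle; Kong et al., 2025).** Fix $\epsilon>0$ and $\mathsf{prob}>0$. Start from any $x_0\in\mathcal X$ and $\tau_0=p_\theta$. For $i=1,2,\dots$:

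1. Draw $N_i$-particle approximations $\hat\tau_0,\dots,\hat\tau_{i-1}$ of $\tau_0,\dots,\tau_{i-1}$.
2. Find an equilibrium $(\pi_{i-1},\hat\sigma_{i-1})$ of the matrix game $\big(U(x_j,\hat\tau_k)\big)_{j,k<i}$.
3. Choose $x_i\in\arg\max_{x\in\mathcal X}U(x,\hat\sigma_{i-1})$ and $\tau_i\in\arg\min_{\tau\in\mathcal T}U(\pi_{i-1},\tau)$.
4. Draw an $N_i$-particle approximation $\hat\tau_i$ of $\tau_i$. Set $\bar v_i=U(x_i,\hat\sigma_{i-1})$ and $\underline v_i=U(\pi_{i-1},\hat\tau_i)$.
5. If $|\bar v_i-\underline v_i|<2\epsilon$ and $i>1/(16\,\mathsf{prob})$, stop and return $\pi_{i-1}$.

Ties are broken by any measurable rule. Let $\sigma_{i-1}\in\Delta(\mathcal T)$ give each $\tau_k$ the weight that $\hat\sigma_{i-1}$ gives $\hat\tau_k$.

Nature's response in line 3 is taken to be $\tau_i\propto p_\theta\,e^{-\gamma U(\pi_{i-1},\cdot)}$, where the multiplier $\gamma>0$ makes the KL constraint tight. This is a minimizer by the Gibbs variational identity: for every $\tau\in\mathcal T$,

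$$\gamma\,[U(\pi_{i-1},\tau)-U(\pi_{i-1},\tau_i)]=D_{\rm KL}(\tau\|\tau_i)+\rho-D_{\rm KL}(\tau\|p_\theta)\ge0 .$$

### 5.2 Sampling with Twisted Sequential Monte Carlo

For a target $\tau\propto p_\theta\,e^{-\gamma U(\pi,\cdot)}$, the sampler uses proposal kernels $\hat p_t$ and twisting functions $\Phi_t(z)=e^{-\gamma U(\pi,\hat z_t(z))}$. Here $\hat z_t$ is the model's denoised estimate, with $\hat z_0(z)=z$. The target $\tau_0$ is the case $\gamma=0$. Put $\Phi_{T+1}=1$ and $\hat p_T=p_T$, and define the weights

$$w_t(y,z)=\frac{dp_t(\cdot\mid y)}{d\hat p_t(\cdot\mid y)}(z)\;\frac{\Phi_t(z)}{\Phi_{t+1}(y)} .$$

**Algorithm 2 (Twisted SMC).** Let $\hat\mu_{T+1}$ be the point mass at the dummy state. For $t=T,\dots,0$, draw $N$ independent pairs with $y_n\sim\hat\mu_{t+1}$ and $z_n\sim\hat p_t(\cdot\mid y_n)$, and form the probability measure $\hat\mu_t\propto\sum_n w_t(y_n,z_n)\,\delta_{z_n}$. Return $\hat\tau=\hat\mu_0$.

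**Regularity conditions.** The theorem of Kong et al. is proved under the sampler conditions of their Appendix E, with one constant serving all calls. We keep this setting and use only the following consequence. There are $\kappa>0$ and $W<\infty$, common to all calls, such that

$$\kappa\le\Phi_t\le1,\qquad 0<w_t\le W. \tag{1}$$

Indeed, $\Phi_t\ge e^{-\gamma M}$. Under their conditions, for $t<T$ the kernels $p_t$ and $\hat p_t$ are Gaussians with variances $\beta^2<\hat\beta^2$, whose means differ by at most some $D$. Completing the square bounds the density ratio by $(\hat\beta/\beta)^K\exp\big(D^2/(2\hat\beta^2-2\beta^2)\big)$. Clipping the last step of both kernels to $\mathcal Z$ preserves this bound.

**Proposition 5.1.** *Under Assumptions 1 and 2 and (1), there is a constant $C'$, depending only on $K,T,W/\kappa$ and $BL/M$, such that*

$$\mathbb E\,\sup_{x\in\mathcal X}|U(x,\hat\tau)-U(x,\tau)|^2\le\frac{C'M^2}{N}.$$

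*Proof.* See Appendix A.

### 5.3 Convergence Analysis

**Theorem 5.2.** *In the setting above, let $C\ge16C'$ and $\delta\ge0$, and run Algorithm 1 with*

$$N_i=\big\lceil CM^2(i+1)^2\,i^{1+\delta}/\epsilon^2\big\rceil .$$

- ***Item 1:** If the stopping rule is removed, $(\pi_i,\sigma_i)$ always has a weakly convergent subsequence. Almost surely, the limit of every such subsequence is an exact equilibrium, and in particular an $\epsilon$-equilibrium.*
- ***Item 2:** If the stopping rule is kept, the algorithm almost surely stops at a finite iteration $J$. With probability at least $1-\mathsf{prob}$, the finitely supported pair $(\pi_{J-1},\sigma_{J-1})$ is a $4\epsilon$-equilibrium.*

*Proof.* Consider the run without the stopping rule. The stopped run is an initial segment of it. With hats denoting the samples of iteration $i$, put

$$e_i=\max_{0\le k\le i}\ \sup_{x\in\mathcal X}|U(x,\hat\tau_k)-U(x,\tau_k)|,\qquad g_i=\operatorname{gap}(\pi_{i-1},\sigma_{i-1}),\qquad \hat g_i=\bar v_i-\underline v_i .$$

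**Step 1: The errors are square-summable.** Each target is determined before it is sampled, so Proposition 5.1 applies to each call conditionally on the past. Bounding the maximum of squares by their sum gives

$$\mathbb E\,e_i^2\le\frac{(i+1)C'M^2}{N_i}\le\frac{\epsilon^2}{16\,i(i+1)} .$$

This telescopes, so for every integer $m\ge1$,

$$\mathbb E\sum_{i\ge m}e_i^2\le\frac{\epsilon^2}{16m}. \tag{2}$$

In particular, $e_i\to0$ almost surely.

**Step 2: The gap vanishes.** Write $\pi,\sigma,\hat\sigma$ for $\pi_{i-1},\sigma_{i-1},\hat\sigma_{i-1}$. The value $\bar v_i=\max_xU(x,\hat\sigma)$ is within $e_i$ of $\max_xU(x,\sigma)$. The value $\underline v_i$ is within $e_i$ of $U(\pi,\tau_i)=\min_\tau U(\pi,\tau)$. Thus

$$|g_i-\hat g_i|\le2e_i. \tag{3}$$

Metrize $\mathcal X\times\mathcal T$ by the maximum of the two coordinate distances, and let $\omega$ be the modulus of continuity of $U$. Let $(x_j,\tau_j)$, with $j<i$, be an earlier pair nearest to $(x_i,\tau_i)$, at distance $r_i$. Then $r_i\to0$. Otherwise infinitely many pairs would be separated from one another by a fixed positive distance, contradicting compactness.

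Both $x_j$ and $\hat\tau_j$ are available in the matrix game of iteration $i$, so $U(x_j,\hat\sigma)\le U(\pi,\hat\sigma)\le U(\pi,\hat\tau_j)$. Therefore

$$\hat g_i\le\big[U(x_i,\hat\sigma)-U(x_j,\hat\sigma)\big]+\big[U(\pi,\hat\tau_j)-U(\pi,\hat\tau_i)\big]\le2\omega(r_i)+4e_i, \tag{4}$$

since removing each of the four hats costs at most $e_i$. As $g_i\ge0$, inequalities (3) and (4) give $g_i\to0$ and $\hat g_i\to0$ almost surely.

**Step 3: Both items follow.** For Item 1, a convergent subsequence exists because $\Delta(\mathcal X)\times\Delta(\mathcal T)$ is compact. For all $x$ and $\tau$ we have $U(x,\sigma_{i-1})-U(\pi_{i-1},\tau)\le g_i$. The functions $U(x,\cdot)$ and $U(\cdot,\tau)$ are continuous, so the left side passes to weak limits. When $g_i\to0$, every subsequential limit therefore has gap zero.

For Item 2, let $m$ be the least integer exceeding $1/(16\,\mathsf{prob})$. Since $\hat g_i\to0$, almost surely $m\le J<\infty$. By (3), $g_J<2\epsilon+2e_J$. Markov's inequality and (2) now give

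$$\mathbb P(g_J>4\epsilon)\le\mathbb P\Big(\sum_{i\ge m}e_i^2>\epsilon^2\Big)\le\frac1{16m}<\mathsf{prob}.\qquad\blacksquare$$

The constant $C$ does not depend on $i$, $\epsilon$, $\delta$ or $\mathsf{prob}$, so this contains Theorem 5.2 of Kong et al. as stated. Appendix B compares it with the value suggested in their appendix.

## 6 Conclusion

DiffOracle converges because its sampling errors are square-summable and its best responses lie in a compact space. The stopping threshold $1/(16\,\mathsf{prob})$ matches the telescoping sum in (2) exactly. The diffusion model enters the sampling analysis only through Proposition 5.1. The same proof therefore applies to any continuous zero-sum game on compact metric spaces whose payoff estimates satisfy that bound.

## References

- L. Adam, R. Horčík, T. Kasl and T. Kroupa. Double oracle algorithm for computing equilibria in continuous games. *AAAI*, 2021. arXiv:2009.12185.
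- P. Billingsley. *Convergence of Probability Measures*, 2nd ed. Wiley, 1999.
- N. Chopin and O. Papaspiliopoulos. *An Introduction to Sequential Monte Carlo*. Springer, 2020.
- P. Del Moral. *Feynman–Kac Formulae*. Springer, 2004.
- P. Del Moral and M. Ledoux. Convergence of empirical processes for interacting particle systems with applications to nonlinear filtering. *J. Theoret. Probab.* 13, 2000.
- P. Dupuis and R. S. Ellis. *A Weak Convergence Approach to the Theory of Large Deviations*. Wiley, 1997.
- L. C. Evans. *Partial Differential Equations*, 2nd ed. AMS, 2010.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.
- J. E. Kelley. The cutting-plane method for solving convex programs. *J. SIAM* 8, 1960.
- L. Kong, H. Wang, Y. Pan, C. W. Kim, M. Song, A. Nguyen, T. Wang, H. Xu and M. Tambe. Robust optimization with diffusion models for green security. *UAI*, 2025. arXiv:2503.05730.
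- T. Kroupa and T. Votroubek. Multiple oracle algorithm to solve continuous games. *GameSec*, 2022. arXiv:2109.04178.
- H. B. McMahan, G. J. Gordon and A. Blum. Planning in the presence of cost functions controlled by an adversary. *ICML*, 2003.
- A. Mutapcic and S. Boyd. Cutting-set methods for robust convex optimization with pessimizing oracles. *Optim. Methods Softw.* 24, 2009.
- L. Wu, B. L. Trippe, C. A. Naesseth, D. M. Blei and J. P. Cunningham. Practical and asymptotically exact conditional sampling in diffusion models. *NeurIPS*, 2023.

## Appendix

## A Proof of Proposition 5.1

Write $\|\xi\|=(\mathbb E|\xi|^{2K})^{1/(2K)}$. Let $\xi$ be the average of $N$ independent variables in $[-1,1]$, minus its mean. Hoeffding's (1963) inequality states that $\mathbb P(|\xi|\ge s)\le2e^{-Ns^2/2}$. Integrating gives $\mathbb E|\xi|^{2K}\le2\,K!\,(2/N)^K$, and hence $\|\xi\|\le2\sqrt{K/N}$.

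### A.1 One test function

Let $\mu_t$ be the probability measure proportional to $\Phi_t\nu_t$, so that $\mu_0=\tau$. Put $c_{T+1}=0$ and $c_t=(2W/\kappa)(2\sqrt K+c_{t+1})$. We show by downward induction that

$$\|\hat\mu_t(\phi)-\mu_t(\phi)\|\le c_t/\sqrt N\qquad\text{for all measurable }|\phi|\le1. \tag{5}$$

This is trivial for $t=T+1$. For $t\le T$, set

$$S(\phi)=\frac1N\sum_nw_t(y_n,z_n)\phi(z_n),\qquad Q\phi(y)=\int w_t(y,z)\phi(z)\,\hat p_t(dz\mid y).$$

Then $|Q\phi|\le W$. The definition of $w_t$ gives $\mu_{t+1}(Q\phi)=a\,\mu_t(\phi)$, where $a=\nu_t(\Phi_t)/\nu_{t+1}(\Phi_{t+1})\ge\kappa$.

Given $\hat\mu_{t+1}$, the variable $S(\phi)$ is an average of independent terms in $[-W,W]$ with mean $\hat\mu_{t+1}(Q\phi)$. Hoeffding's bound and the induction hypothesis yield

$$\|S(\phi)-a\mu_t(\phi)\|\le W(2\sqrt K+c_{t+1})/\sqrt N .$$

Since $\hat\mu_t(\phi)=S(\phi)/S(1)$,

$$a\,[\hat\mu_t(\phi)-\mu_t(\phi)]=[S(\phi)-a\mu_t(\phi)]-\hat\mu_t(\phi)\,[S(1)-a].$$

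Apply the preceding bound to $\phi$ and to $1$, and use $|\hat\mu_t(\phi)|\le1$. This proves (5).

### A.2 All defender strategies

Let $Y$ be uniform on $\mathcal X$, and write $|h|_*=(\mathbb E_Y|h(Y)|^{2K})^{1/(2K)}$. For $f\in C^1(\mathcal X)$ and $x\in\mathcal X$, integration along the segment from $x$ to $Y$ gives

$$|f(x)|\le|f(Y)|+B\sum_{l=1}^K\int_0^1\big|\partial_lf\big(x+s(Y-x)\big)\big|\,ds .$$

By convexity, $x+s(Y-x)$ is uniform on a subset of $\mathcal X$ of relative volume $s^K$. The integrand therefore has $L^{2K}$ norm in $Y$ at most $s^{-1/2}|\partial_lf|_*$. Since $\int_0^1s^{-1/2}ds=2$, Minkowski's inequality gives

$$\sup_{\mathcal X}|f|\le|f|_*+2B\sum_{l=1}^K|\partial_lf|_* .$$

Now take $f(x)=U(x,\hat\tau)-U(x,\tau)$ and differentiate under the integral. For each fixed $x$, applying (5) to $u(x,\cdot)$ and $\partial_lu(x,\cdot)$ gives $\|f(x)\|\le c_0M/\sqrt N$ and $\|\partial_lf(x)\|\le c_0L/\sqrt N$. By Fubini's theorem, the same bounds hold for $\big\||f|_*\big\|$ and $\big\||\partial_lf|_*\big\|$. Hence

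$$\Big\|\sup_{\mathcal X}|f|\Big\|\le\frac{c_0(M+2BKL)}{\sqrt N}.$$

As $2K\ge2$, the proposition holds with $C'=c_0^2(1+2BKL/M)^2$. $\blacksquare$

## B More Details on the Constant

This appendix is not needed for Theorem 5.2. Kong et al. leave $C$ unspecified in their theorem. Their appendix suggests $C=16C'_0$, where $C'_0$ satisfies the bound of Proposition 5.1 for each fixed $x$, without the supremum. Our $C'$ is one such constant, but a smaller one may exist. We record what holds for any such $C'_0>0$.

Item 1 and almost sure termination hold for every $C>0$, because they use only $\sum_i\mathbb E\,e_i^2<\infty$.

The returned strategy also keeps its guarantee. Fix a nonrandom exact equilibrium $(\pi^\circ,\sigma^\circ)$, which exists by Item 1, and let $V$ be its value. Let $\tilde e_i$ be the largest absolute sampling error among the $i+1$ estimates $U(\pi^\circ,\hat\tau_k)$, for $k<i$, and $U(\pi_{i-1},\hat\tau_i)$.

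In each of these estimates, the defender's strategy is fixed before the sample is drawn. By Jensen's inequality, each has mean squared error at most $C'_0M^2/N_i$, so (2) holds for $\tilde e_i$. With probability at least $1-\mathsf{prob}$ we thus have $\tilde e_J\le\epsilon$, and then

$$V\le U(\pi^\circ,\sigma_{J-1})\le\bar v_J+\epsilon<\underline v_J+3\epsilon\le\min_\tau U(\pi_{J-1},\tau)+4\epsilon .$$

The average $\tau^\circ=\int\tau\,d\sigma^\circ$ lies in the compact convex set $\mathcal T$ and satisfies $\max_xU(x,\tau^\circ)=V$. So the output $\pi_{J-1}$ and the point mass at $\tau^\circ$ form a finitely supported $4\epsilon$-equilibrium. The size of our constant matters only for certifying $\sigma_{J-1}$ itself as nature's strategy, which we do not claim for smaller constants.
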